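\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}

\title{A Covering-Free Proof of Uniform Convergence\\ for Federated Conditional CDF Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential synthesis of tabular data needs conditional cumulative distribution functions (CDFs) that are estimated accurately at all thresholds and covariate values at once.
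Cao, Zhang and Bi (2026) proved such a guarantee for a federated local linear estimator with Gaussian kernels, for continuous and for mixed-type data.
Their proof depends on entropy bounds and a maximal inequality for Euclidean function classes.
We give a short, self-contained proof that uses no entropy, chaining or grid.
One integration by parts writes the kernel as a convolution, after which Jensen's inequality bounds the supremum over the covariates by a single integral.
The reflection principle handles the supremum over the threshold.
The same argument covers the continuous theorem, both parts of the mixed-type theorem, and their corollaries, with the original rates and bandwidth conditions.
It needs no smoothness of the covariate density.
\end{abstract}

\section{Introduction}

A synthetic table can be drawn one column at a time by inverting estimated conditional CDFs.
The points at which these estimates are evaluated are random, so their error has to be controlled uniformly.
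\citet{czb}, abbreviated CZB below, base their federated synthesizer FITS on a local linear estimator $\widehat F$.
Their main theorem states that
\[
\sup_{z,\,x}\bigl|\widehat F(z\mid x)-F(z\mid x)\bigr|
=O_p\Biggl(w_x^2+w_z^2+\sqrt{\frac{|\log w_x|}{Mw_x^d}}\Biggr),
\]
where $M$ is the total sample size, $d$ is the number of covariates, and $w_x,w_z$ are the bandwidths.
It comes in a continuous version (their Theorem~5.1) and a mixed-type version (their Theorem~5.4).
In the latter, discrete variables are made continuous by adding noise, as in \citet{nagler}.

The main difficulty is the supremum of the random error, and earlier work treats it in two ways.
(i) \emph{Entropy.}
CZB adapt \citet{xie}, who proved the continuous case for compactly supported kernels, using the boundary analysis of \citet{fanguerre}.
One checks that several function classes and their products have polynomial covering numbers, and then applies a chaining bound of \citet{gineguillou}.
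Empirical process theory also underlies the related results of \citet{einmahlmason} and \citet{portiersegers}.
(ii) \emph{Grids.}
For related estimators, \citet{hjs}, \citet{masry} and \citet{hansen} discretize the index set, apply an exponential inequality at each grid point, take a union bound, and control the oscillation between grid points.
In the present problem this has to be done in both $x$ and $z$.

Our proof needs only an exponential moment at one fixed covariate value.
The kernel is a convolution, so the random error at $x$ is a weighted average of a second random error over locations near $x$.
After exponentiation, Jensen's inequality bounds all these averages by one integral that does not depend on $x$.
The price is a factor $w_x^{-d}$, whose logarithm produces the $|\log w_x|$ in the rate.

The simplifications are as follows.
First, Lemma~\ref{lem:max}, proved here in a few displays, replaces the four empirical process lemmas that CZB quote without proof.
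Second, response smoothing is an average of shifts in $z$, so it plays no part in the stochastic analysis.
Third, a single residual bound treats continuous and mixed-type covariates together.
We need no pseudo-true parameter, no expansion of the density, and no perturbation of inverse matrices.

The ingredients have classical sources.
Integration by parts in a kernel estimator goes back to \citet{nadaraya}, who represents the kernel by step functions.
We damp the steps exponentially, which keeps their variance of order $w_x^d$.
Bounding a supremum by an integrated exponential moment is the method of \citet{salemzygmund} for random trigonometric polynomials.
Averaging also replaces nets in PAC-Bayesian arguments \citep{catoni,zhivotovskiy}.
Symmetrization followed by L\'evy's inequality is a standard device for weighted empirical distribution functions \citep{marcuszinn}, and the residual identity we use is the usual one for least squares.
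What we contribute is their combination, which we have not seen used for this problem.

Section~\ref{sec:background} defines the estimator, and Section~\ref{sec:method} gives the two identities behind the proof.
Section~\ref{sec:mixed} describes mixed-type data.
Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes.
The appendices contain the complete proofs.

\section{Background}\label{sec:background}

Subsection~\ref{sub:setup} fixes the sampling model, and Subsection~\ref{sub:llr} writes the estimator in closed form.

\subsection{Setup and notation}\label{sub:setup}

The clients together hold $M$ independent copies $(X_i,Z_i)$ of a pair $(X,Z)\in\cX\times\R$, where $\cX\subset\R^d$.
The covariate $X$ has a density $f$, set to zero outside $\cX$.
The target is $F(z\mid x)=\PP(Z\le z\mid X=x)$.
Let $\phi$ and $\Phi$ be the standard normal density and CDF, and put
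\[
\kappa(t)=\prod_{j=1}^d\phi(t_j),\qquad
\iota(t)=(1,t^\top)^\top,\qquad
r=\sqrt{\frac{|\log w_x|}{Mw_x^d}}.
\]
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $e_1=(1,0,\dots,0)^\top$.
Positive constants $c,C$ may change from line to line.
They never depend on $M$, the bandwidths, or the evaluation points.

\subsection{The local linear estimator}\label{sub:llr}

Let $T_i=(X_i-x)/w_x$.
The estimator $\widehat F(z\mid x)$ is the intercept in the least-squares regression of $\Phi((z-Z_i)/w_z)$ on $X_i-x$ with weights $\kappa(T_i)$.
Rescaling the regressors does not change the intercept, so
\begin{equation}\label{eq:est}
\widehat F(z\mid x)=e_1^\top\widehat\Xi(x)^{-1}\frac1{Mw_x^d}\sum_{i=1}^M\kappa(T_i)\iota(T_i)\,\Phi\Bigl(\frac{z-Z_i}{w_z}\Bigr),
\end{equation}
where
\[
\widehat\Xi(x)=\frac1{Mw_x^d}\sum_{i=1}^M\kappa(T_i)\iota(T_i)\iota(T_i)^\top .
\]
For $M>d$ the $X_i$ almost surely lie in no common hyperplane, and then $\widehat\Xi(x)$ is invertible for every $x$.
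Both sums split over clients, so the federated computation returns exactly \eqref{eq:est}.
This is the estimator analyzed by CZB (see their Appendix~B): it has common Gaussian weights, no ridge term and no post-processing.

\section{The Proposed Argument}\label{sec:method}

The proof uses one averaging identity in the response (Subsection~\ref{sub:response}) and one in the covariates (Subsection~\ref{sub:factor}).

\subsection{Averaging in the response}\label{sub:response}

Define the unsmoothed estimator by
\[
\check F(z\mid x)=e_1^\top\widehat\Xi(x)^{-1}\widehat\mu(z,x),\qquad
\widehat\mu(z,x)=\frac1{Mw_x^d}\sum_{i=1}^M\kappa(T_i)\iota(T_i)\,\I\{Z_i\le z\}.
\]
Since $\Phi((z-Z_i)/w_z)=\int\I\{Z_i\le z-w_zv\}\phi(v)\,dv$, linearity gives
\begin{equation}\label{eq:average}
\widehat F(z\mid x)=\int\check F(z-w_zv\mid x)\,\phi(v)\,dv .
\end{equation}
Averaging cannot increase a supremum norm, so all the probabilistic work can be done for $\check F$.

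\subsection{Averaging in the covariates}\label{sub:factor}

Call $\psi(t)=\prod_{j=1}^d\psi_j(t_j)$ \emph{admissible} if each $\psi_j$ is Lipschitz and $|\psi_j(s)|+|\psi_j'(s)|\le Ce^{-|s|}$ almost everywhere.
Every entry of $\kappa\iota$ and of $\kappa\iota\iota^\top$ is admissible, since its factors have the form $s^m\phi(s)$ with $m\le2$.
Integrating the derivative of $v\mapsto e^{-v}\psi_j(s-v)$ over $[0,\infty)$ gives
\[
\psi_j(s)=\int_0^\infty e^{-v}(\psi_j+\psi_j')(s-v)\,dv .
\]
Multiplying over $j$, we obtain
\begin{equation}\label{eq:factor}
\psi(t)=\int_{\R^d}p(s)\,g(t-s)\,ds,\qquad
p(s)=\prod_{j=1}^d(\psi_j+\psi_j')(s_j),\qquad
g(t)=\prod_{j=1}^de^{-t_j}\I\{t_j\ge0\}.
\end{equation}
We will use only that $|p(s)|\le Ce^{-\|s\|}$, $0\le g\le1$ and $\int g=1$.

\section{Generalization to Mixed-Type Data}\label{sec:mixed}

This section recalls the continualization of CZB, first for the covariates and then for the response.
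Throughout, $(X,Z)$ denotes the data after continualization.

\subsection{Discrete covariates and block structure}

Suppose the original covariates consist of a continuous part $X^{(c)}\in\cX_c\subset\R^{d-\tilde d}$ and $\tilde d$ discrete coordinates.
The $j$th discrete coordinate takes the values $\upsilon_{j,1}<\dots<\upsilon_{j,\tau_j}$, with nominal labels coded by integers.
Put $\upsilon_{j,0}=\upsilon_{j,1}-1$.
A vector of labels $\upsilon=(\upsilon_{j,\ell_j})_j$ determines the block $I(\upsilon)=\prod_j(\upsilon_{j,\ell_j-1},\upsilon_{j,\ell_j}]$.
These finitely many blocks partition the box $\cY=\prod_j(\upsilon_{j,0},\upsilon_{j,\tau_j}]$.

Given an original record with labels $\upsilon$, draw $Y$ uniformly from $I(\upsilon)$ and set
\[
X=(X^{(c)},Y)\in\cX=\cX_c\times\cY .
\]
Let $f_\upsilon(x^{(c)})$ be the joint density-mass function of the original covariates.
Let $F_\upsilon(z\mid x^{(c)})$ be the conditional CDF of $Z$ given those covariates.
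By construction, for $x=(x^{(c)},y)$ with $y\in I(\upsilon)$,
\begin{equation}\label{eq:blocks}
f(x)=f_\upsilon(x^{(c)})/|I(\upsilon)|,\qquad F(z\mid x)=F_\upsilon(z\mid x^{(c)}).
\end{equation}
The queries at distance at least $\epsilon$ from the internal block boundaries form the set
\[
\cX_\epsilon=\bigl\{(x^{(c)},y)\in\cX:\ |y_j-\upsilon_{j,\ell}|\ge\epsilon\text{ for all }j\text{ and all }1\le\ell<\tau_j\bigr\}.
\]
Purely continuous covariates are the case $\tilde d=0$.
There is then one block, and $\cX_\epsilon=\cX=\cX_c$.

\subsection{Discrete responses}

A response with values $z_1<\dots<z_L$ is treated in the same way.
Put $z_0=z_1-1$, and replace the value $z_\ell$ by an independent uniform draw $Z$ from $I_\ell=(z_{\ell-1},z_\ell]$.
Then $F(\cdot\mid x)$ interpolates the original conditional CDF linearly between $z_0,\dots,z_L$.
Its slope on $I_\ell$ is $p_\ell(x)/|I_\ell|$, where $p_\ell(x)$ is the conditional probability of $z_\ell$.
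We set
\[
\cZ_{\epsilon'}=\{z\in\R:\ |z-z_\ell|\ge\epsilon'\text{ for }0\le\ell\le L\}.
\]

\section{Theoretical Analysis}\label{sec:theory}

Subsection~\ref{sub:ass} lists the assumptions and compares them with those of CZB.
Subsections~\ref{sub:cont} and~\ref{sub:mix} state the results for continuous and mixed-type data.

\subsection{Assumptions}\label{sub:ass}

\begin{ass}[Covariates]\label{a:x}
The set $\cX_c$ is compact and convex, and $c\le f_\upsilon\le C$ on $\cX_c$ for every $\upsilon$.
\end{ass}

\begin{ass}[Conditional CDF]\label{a:F}
For every $\upsilon$ the following hold.
\begin{enumerate}[(i)]
\item The function $F_\upsilon(z\mid\cdot)$ is $C^2$ on $\cX_c$, with first and second derivatives bounded uniformly in $z\in\R$.
\item If the original response is continuous, then $F_\upsilon(\cdot\mid x^{(c)})$ is $C^2$ on $\R$, with second derivative bounded uniformly in $x^{(c)}$.
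\end{enumerate}
\end{ass}

\begin{ass}[Bandwidths]\label{a:w}
As $M\to\infty$, we have $w_x\to0$, $w_z\to0$ and $Mw_x^d/|\log w_x|\to\infty$.
\end{ass}

By Assumption~\ref{a:x} and \eqref{eq:blocks}, $\cX$ is bounded and convex, and $c\le f\le C$ on $\cX$.
For a discrete response it is enough to check Assumption~\ref{a:F}(i) at $z_1,\dots,z_L$, because linear interpolation in $z$ preserves the bounds.

The hypotheses of CZB imply these assumptions.
In particular, their densities have bounded second derivatives on a bounded convex set and are therefore bounded.
We make no other use of density smoothness, and none of their cone condition or of uniform continuity of second derivatives.

\begin{rem}[Range of the response]
CZB state smoothness for $z$ in a set $\cZ\subseteq\R$.
For a continuous response their proof uses it on all of $\R$, and we read the hypothesis in that way.
This reading is needed for a supremum over $z\in\R$.
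If $Z$ is uniform on $[0,1]$ and independent of $X$, then \eqref{eq:average} and Lemma~\ref{lem:main} give $\widehat F(0\mid x)=(1+o(1))w_z/\sqrt{2\pi}+O_p(w_x^2+r)$.
This violates the rate when $w_x=w_z=M^{-1/(d+4)}$.
\end{rem}

\subsection{Uniform convergence for continuous data}\label{sub:cont}

\begin{thm}[Continuous data; Theorem~5.1 of CZB]\label{thm:cont}
Let the covariates and the response be continuous.
Under Assumptions~\ref{a:x}--\ref{a:w},
\[
\sup_{z\in\R,\ x\in\cX}\bigl|\widehat F(z\mid x)-F(z\mid x)\bigr|=O_p(w_x^2+w_z^2+r).
\]
\end{thm}

In outline, let $\beta$ contain the value and the rescaled gradient of $F(z\mid\cdot)$ at $x$.
Then
\[
\check F-F=e_1^\top\widehat\Xi^{-1}(\widehat\mu-\widehat\Xi\beta).
\]
The residual $\widehat\mu-\widehat\Xi\beta$ has mean $O(w_x^2)$ by Taylor's theorem and fluctuation $O_p(r)$ by Lemma~\ref{lem:max}.
Convexity of $\cX$ keeps the inverse bounded, and \eqref{eq:average} adds $O(w_z^2)$.
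Appendix~\ref{app:main} carries this out for the present theorem and the next one together.

\subsection{Uniform convergence for mixed-type data}\label{sub:mix}

\begin{thm}[Mixed-type data; Theorem~5.4 of CZB]\label{thm:mixed}
Let Assumptions~\ref{a:x}--\ref{a:w} hold, and let $\epsilon\ge2w_x\sqrt{|\log w_x|}$.
\begin{enumerate}[(i)]
\item If the response is continuous, then
\[
\sup_{z\in\R,\ x\in\cX_\epsilon}\bigl|\widehat F(z\mid x)-F(z\mid x)\bigr|=O_p(w_x^2+w_z^2+r).
\]
\item If the original response is discrete and $\epsilon'\ge2w_z\sqrt{|\log w_z|}$, then
\[
\sup_{z\in\cZ_{\epsilon'},\ x\in\cX_\epsilon}\bigl|\widehat F(z\mid x)-F(z\mid x)\bigr|=O_p(w_x^2+r)+o(w_z^2).
\]
\end{enumerate}
\end{thm}

CZB require constants strictly larger than $2$ in the conditions on $\epsilon$ and $\epsilon'$, so the sets above contain theirs.
Their two corollaries follow as well, as shown in Appendix~\ref{app:other}.

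\begin{cor}[Queries near block boundaries; Corollary~5.3 of CZB]\label{cor:jump}
In the setting of Theorem~\ref{thm:mixed}, assign to each $x\in\cX$ a point $x^\circ\in\cX_\epsilon$ with the same continuous coordinates and the same block.
Then both bounds hold for $|\widehat F(z\mid x^\circ)-F(z\mid x)|$, with the supremum taken over all $x\in\cX$.
\end{cor}

\begin{cor}[Probability masses; Corollary~5.4 of CZB]\label{cor:mass}
In the setting of Theorem~\ref{thm:mixed}(ii), take $z_\ell^-,z_\ell^+\in I_\ell\cap\cZ_{\epsilon'}$ with $z_\ell^+-z_\ell^-\ge c|I_\ell|$, and put
\[
\widehat p_\ell(x)=|I_\ell|\,\frac{\widehat F(z_\ell^+\mid x)-\widehat F(z_\ell^-\mid x)}{z_\ell^+-z_\ell^-}.
\]
Then $\max_\ell\sup_{x\in\cX_\epsilon}|\widehat p_\ell(x)-p_\ell(x)|=O_p(w_x^2+r)+o(w_z^2)$.
\end{cor}

\section{Conclusion}\label{sec:conclusion}

The uniform convergence theorems of CZB follow from Jensen's inequality, reflection and one Taylor bound.
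The step that removes covering arguments is the factorization \eqref{eq:factor}.
It is not special to the Gaussian: Lemma~\ref{lem:max} applies to any product of compactly supported Lipschitz kernels, such as the Epanechnikov kernel.
We bound the bias without computing its leading coefficient, which CZB obtain along the way but the theorems do not require.
As in their theory, the nearest-neighbor and penalized weights used in practice are not analyzed.

\begin{thebibliography}{99}

\bibitem[Cao et~al.(2026)]{czb}
Z.~Cao, H.~Zhang and X.~Bi.
Faithful federated tabular data synthesis.
arXiv:2610.33403, 2026.

\bibitem[Catoni(2007)]{catoni}
O.~Catoni.
\emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}.
IMS Lecture Notes--Monograph Series 56, 2007.

\bibitem[Einmahl and Mason(2005)]{einmahlmason}
U.~Einmahl and D.~M. Mason.
Uniform in bandwidth consistency of kernel-type function estimators.
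\emph{Ann. Statist.}, 33:1380--1403, 2005.

\bibitem[Fan and Guerre(2016)]{fanguerre}
Y.~Fan and E.~Guerre.
Multivariate local polynomial estimators: uniform boundary properties and asymptotic linear representation.
In \emph{Essays in Honor of Aman Ullah}, pages 489--537. Emerald, 2016.

\bibitem[Gin\'e and Guillou(2001)]{gineguillou}
E.~Gin\'e and A.~Guillou.
On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 37:503--522, 2001.

\bibitem[Hansen(2008)]{hansen}
B.~E. Hansen.
Uniform convergence rates for kernel estimation with dependent data.
\emph{Econometric Theory}, 24:726--748, 2008.

\bibitem[H\"ardle et~al.(1988)]{hjs}
W.~H\"ardle, P.~Janssen and R.~Serfling.
Strong uniform consistency rates for estimators of conditional functionals.
\emph{Ann. Statist.}, 16:1428--1449, 1988.

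\bibitem[Marcus and Zinn(1984)]{marcuszinn}
M.~B. Marcus and J.~Zinn.
The bounded law of the iterated logarithm for the weighted empirical distribution process in the non-i.i.d.\ case.
\emph{Ann. Probab.}, 12:335--360, 1984.

\bibitem[Masry(1996)]{masry}
E.~Masry.
Multivariate local polynomial regression for time series: uniform strong consistency and rates.
\emph{J. Time Series Anal.}, 17:571--599, 1996.

\bibitem[Nadaraya(1965)]{nadaraya}
E.~A. Nadaraya.
On non-parametric estimates of density functions and regression curves.
\emph{Theory Probab. Appl.}, 10:186--190, 1965.

\bibitem[Nagler(2018)]{nagler}
T.~Nagler.
A generic approach to nonparametric function estimation with mixed data.
\emph{Statist. Probab. Lett.}, 137:326--330, 2018.

\bibitem[Portier and Segers(2018)]{portiersegers}
F.~Portier and J.~Segers.
On the weak convergence of the empirical conditional copula under a simplifying assumption.
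\emph{J. Multivariate Anal.}, 166, 2018. arXiv:1511.06544.

\bibitem[Salem and Zygmund(1954)]{salemzygmund}
R.~Salem and A.~Zygmund.
Some properties of trigonometric series whose terms have random signs.
\emph{Acta Math.}, 91:245--301, 1954.

\bibitem[Xie(2023)]{xie}
H.~Xie.
Uniform convergence results for the local linear regression estimation of the conditional distribution.
arXiv:2112.08546, version of June 2023.

\bibitem[Zhivotovskiy(2024)]{zhivotovskiy}
N.~Zhivotovskiy.
Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle.
\emph{Electron. J. Probab.}, 29, 2024.

\end{thebibliography}

\appendix

\section{A useful tool}\label{app:tool}

In the appendices we write $w=w_x$.
By Assumption~\ref{a:w} we may suppose that $w\le1/2$ and $r\le1$.
For a bounded measurable function $\psi$ and $u\in\R^d$, define
\[
D_\psi(u)=\sup_{z\in\R}\Biggl|\sum_{i=1}^M\biggl(\psi\Bigl(\frac{X_i-u}{w}\Bigr)\I\{Z_i\le z\}
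-\E\Bigl[\psi\Bigl(\frac{X-u}{w}\Bigr)\I\{Z\le z\}\Bigr]\biggr)\Biggr| .
\]
The sum is right-continuous in $z$, and $D_\psi$ is continuous in $u$ when $\psi$ is admissible.
The suprema below are therefore measurable.

\begin{lem}[Maximal inequality]\label{lem:max}
If $f$ and $\cX$ are bounded and $\psi$ is admissible, then
\[
\E\sup_{x\in\cX}D_\psi(x)\le CMw^d\,r .
\]
\end{lem}

\begin{proof}
Take $p$ and $g$ from \eqref{eq:factor}.
We may assume $\psi\ne0$ and scale it so that $\int|p|=1$.

\emph{The supremum over $x$.}
By \eqref{eq:factor} and Fubini's theorem, $D_\psi(x)\le\int|p(s)|\,D_g(x+ws)\,ds$.
Jensen's inequality and the substitution $u=x+ws$ give, for every $x\in\cX$,
\begin{equation}\label{eq:jensen}
e^{rD_\psi(x)}\le w^{-d}\int\Bigl|p\Bigl(\frac{u-x}{w}\Bigr)\Bigr|\,e^{rD_g(u)}\,du
\le Cw^{-d}\int e^{-\|u\|}\,e^{rD_g(u)}\,du .
\end{equation}
The last step uses $\|u-x\|/w\ge\|u-x\|\ge\|u\|-C$.
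The right side of \eqref{eq:jensen} does not depend on $x$.

\emph{The supremum over $z$.}
Fix $u$, and put $g_i=g((X_i-u)/w)\in[0,1]$ and $\xi_i(z)=g_i\I\{Z_i\le z\}$.
Let $(\xi_i')$ be an independent copy of $(\xi_i)$, and let $\sigma_i$ be independent uniform signs.
Then
\[
\E e^{rD_g(u)}
\le\E\exp\Bigl(r\sup_z\Bigl|\sum_i\sigma_i\bigl(\xi_i(z)-\xi_i'(z)\bigr)\Bigr|\Bigr)
\le\E\exp\Bigl(2r\sup_z\Bigl|\sum_i\sigma_i\xi_i(z)\Bigr|\Bigr).
\]
The first step uses Jensen's inequality and the symmetry of $\xi_i-\xi_i'$.
The second uses the triangle and Cauchy--Schwarz inequalities.

Condition on the data and relabel them so that $Z_1\le\dots\le Z_M$.
Each sum $\sum_i\sigma_i\xi_i(z)$ is then one of the partial sums $S_k=\sum_{i\le k}\sigma_ig_i$, $0\le k\le M$.
Reflecting the signs after the first $k$ with $|S_k|>t$ gives L\'evy's inequality, $\PP_\sigma(\max_k|S_k|>t)\le2\PP_\sigma(|S_M|>t)$ for $t\ge0$.
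Hence
\[
\E_\sigma e^{2r\max_k|S_k|}\le2\,\E_\sigma e^{2r|S_M|}\le4\,\E_\sigma e^{2rS_M}=4\prod_{i=1}^M\cosh(2rg_i).
\]
Now $\cosh s\le1+s^2$ on $[0,2]$, $\E g_1^2\le\E g_1\le\|f\|_\infty w^d$, and $Mr^2w^d=|\log w|$.
Therefore
\begin{equation}\label{eq:point}
\E e^{rD_g(u)}\le4\bigl(1+4r^2\|f\|_\infty w^d\bigr)^M\le4w^{-4\|f\|_\infty}.
\end{equation}

Together, \eqref{eq:jensen} and \eqref{eq:point} give $\E\exp(r\sup_{x\in\cX}D_\psi(x))\le Cw^{-C}$.
By Jensen's inequality once more, $\E\sup_{x\in\cX}D_\psi(x)\le C|\log w|/r=CMw^dr$.
\end{proof}

\section{Proof of Theorems~\ref{thm:cont} and~\ref{thm:mixed}}\label{app:main}

We first bound the error of $\check F$ and then restore the response smoothing.

\subsection{The unsmoothed estimator}

\begin{lem}\label{lem:main}
Under Assumptions~\ref{a:x}, \ref{a:F}(i) and~\ref{a:w}, if $\epsilon\ge2w\sqrt{|\log w|}$, then
\[
\Delta:=\sup_{z\in\R,\ x\in\cX_\epsilon}\bigl|\check F(z\mid x)-F(z\mid x)\bigr|=O_p(w^2+r).
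\]
\end{lem}

\begin{proof}
Let $z\in\R$, and let $x=(x^{(c)},y)\in\cX_\epsilon$ with $y\in I(\upsilon)$.
Define $G(u)=F_\upsilon(z\mid u^{(c)})$ for all $u\in\cX$.
By \eqref{eq:blocks}, this $C^2$ function agrees with $F(z\mid\cdot)$ on the block of $x$.
Put $\beta=(G(x),\,w\nabla G(x)^\top)^\top$.
Then $\|\beta\|\le C$ and
\begin{equation}\label{eq:residual}
\check F(z\mid x)-F(z\mid x)=e_1^\top\widehat\Xi(x)^{-1}R,\qquad R=\widehat\mu(z,x)-\widehat\Xi(x)\beta .
\end{equation}

\emph{Stochastic bound.}
Apply Lemma~\ref{lem:max} to the entries of $\kappa\iota$ and of $\kappa\iota\iota^\top$, letting $z\to\infty$ for the latter.
By Markov's inequality,
\begin{equation}\label{eq:stoch}
\sup_{z\in\R,\ x\in\cX}\bigl(\|\widehat\mu-\E\widehat\mu\|+\|\widehat\Xi-\E\widehat\Xi\|\bigr)=O_p(r).
\end{equation}
In particular, $\sup_{z,x}\|R-\E R\|=O_p(r)$.

\emph{Invertibility.}
By convexity, $x+w(u-x)\in\cX$ for all $u\in\cX$.
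For a unit vector $b\in\R^{d+1}$, restricting the integral to $t\in\cX-x$ thus gives
\[
b^\top\E\widehat\Xi(x)\,b=\int\bigl(b^\top\iota(t)\bigr)^2\kappa(t)f(x+wt)\,dt
\ge c\int_{\cX}\bigl(b^\top\iota(u-x)\bigr)^2\kappa(u-x)\,du .
\]
The last integral does not involve $w$ and is continuous in $(x,b)$.
It is positive, because $\cX$ has positive volume and a nonzero affine function vanishes only on a null set.
It is therefore bounded away from zero on the compact set $\overline{\cX}\times\{\|b\|=1\}$.
Since $r\to0$, \eqref{eq:stoch} shows that $\sup_x\|\widehat\Xi(x)^{-1}\|\le C$ with probability tending to one.

\emph{Bias bound.}
Conditioning on $X$ gives
\[
\E R=\int_{x+wt\in\cX}\kappa(t)\iota(t)\bigl\{F(z\mid x+wt)-\iota(t)^\top\beta\bigr\}f(x+wt)\,dt .
\]
Put $a=2\sqrt{|\log w|}\ge1$.
If $\|t\|_\infty<a$, then $w\|t\|_\infty<\epsilon$, so $x+wt$ lies in the block of $x$ and $F(z\mid x+wt)=G(x+wt)$.
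Otherwise these two values differ by at most $1$.
Taylor's theorem for $G$ on the convex set $\cX$ now yields
\[
\bigl|F(z\mid x+wt)-\iota(t)^\top\beta\bigr|\le Cw^2\|t\|^2+\sum_{j=1}^d\I\{|t_j|\ge a\}.
\]
Integrate this against $\kappa(t)\|\iota(t)\|\le\kappa(t)(1+\sum_k|t_k|)$.
Since $f$ is bounded and $a\ge1$,
\[
\|\E R\|\le Cw^2+C\int_a^\infty s\,\phi(s)\,ds=Cw^2+C\phi(a)\le Cw^2 .
\]
Inserting the three bounds into \eqref{eq:residual} proves the lemma.
\end{proof}

\subsection{Completion of the proof}

By \eqref{eq:average} and the symmetry of $\phi$, for all $z\in\R$ and $x\in\cX_\epsilon$,
\begin{equation}\label{eq:final}
\bigl|\widehat F(z\mid x)-F(z\mid x)\bigr|
\le\Delta+\int_0^\infty\bigl|F(z+w_zv\mid x)-2F(z\mid x)+F(z-w_zv\mid x)\bigr|\,\phi(v)\,dv .
\end{equation}

For a continuous response, Assumption~\ref{a:F}(ii) bounds the second difference by $Cw_z^2v^2$, so the integral is at most $Cw_z^2$.
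With Lemma~\ref{lem:main}, this proves Theorem~\ref{thm:mixed}(i).
Theorem~\ref{thm:cont} is the case $\tilde d=0$.

For a discrete response and $z\in\cZ_{\epsilon'}$, the function $F(\cdot\mid x)$ is affine on $[z-\epsilon',z+\epsilon']$.
The second difference thus vanishes for $v\le a':=2\sqrt{|\log w_z|}$, and its absolute value is always at most $1$.
The integral in \eqref{eq:final} is then at most
\[
1-\Phi(a')\le\frac{\phi(a')}{a'}=\frac{w_z^2}{\sqrt{2\pi}\,a'}=o(w_z^2).
\]
This proves Theorem~\ref{thm:mixed}(ii). \qed

\section{Other proofs in Section~\ref{sec:theory}}\label{app:other}

Both corollaries are deduced as in CZB.

\begin{proof}[Proof of Corollary~\ref{cor:jump}]
By \eqref{eq:blocks}, $F(z\mid x)=F(z\mid x^\circ)$.
Apply Theorem~\ref{thm:mixed} at $x^\circ$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mass}]
The function $F(\cdot\mid x)$ has slope $p_\ell(x)/|I_\ell|$ on $I_\ell$.
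Replacing $\widehat F$ by $F$ in the definition of $\widehat p_\ell(x)$ therefore gives exactly $p_\ell(x)$.
Hence $|\widehat p_\ell(x)-p_\ell(x)|$ is at most $2/c$ times the supremum in Theorem~\ref{thm:mixed}(ii).
\end{proof}

\end{document}
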